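# A Near-Optimal Framework for Additive Optimization Queries under Per-record Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-record differential privacy (PrDP) lets the privacy budget of a record depend on its secret value. The general framework of Chen, Sun, Xu and Dong answers a query with one common budget, close to the smallest budget in the dataset. This wastes the larger budgets, and no general way of using them was known for queries that do not split into per-domain answers.

We solve this problem for *additive optimization queries*, which minimize a sum of bounded per-record losses over an arbitrary set of answers. We assume a finite record universe $\mathcal X$, but no convexity or uniform convergence. The best PrDP error is governed by a quantity that involves no privacy: how far the optimal *value* drops when records are sampled at rates proportional to their budgets. We prove this as a lower bound, and give a pure PrDP mechanism that nearly attains it. Under a mild lower bound on the dataset size, the mechanism matches the relative excess risk of every PrDP mechanism up to an additive $O(\gamma)$. It uses $O(\gamma^{-5}(\log^2|\mathcal X|+\log L))$ times as many records, where $L$ is the number of budget scales.

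As a consequence, separate privacy implies joint privacy for these queries. If each budget class can be protected while all other records are public, then all classes can be protected at once, at the same overhead, and the errors add. This fails for non-additive losses. Under pure privacy, a factor $\log|\mathcal X|$ is necessary. Our mechanism takes exponential time in general.

## 1 Introduction

Differential privacy (DP) [2] gives all records the same budget $\varepsilon$. Per-record DP [3, 4] replaces this number with a public function $\mathcal E(r)$ of the record. A bank, for instance, may promise more protection to larger accounts. The budget of an account then reveals its balance, so the budgets must be hidden too.

Chen, Sun, Xu and Dong [1] gave the first general framework for PrDP. They partition the universe into *privacy-specified domains*, within which budgets agree up to a factor of two. For counts and sums, they answer each domain at its own budget and add the results. They observe that this fails for queries that are not union-preserving. For those, they privately estimate the smallest budget $\varepsilon_{\min}(D)$ in the dataset, discard a few records, and run one standard DP mechanism at that budget.

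Suppose now that the bank wants to place its branches, or to fit a credit model. It seeks an answer $y$ minimizing $\sum_{r\in D}\ell(y,r)$. Mode, top-$k$, clustering, maximum coverage and empirical risk minimization all have this form. Such queries raise two challenges.

**Challenge 1 (Utility).** A single budget can be very wasteful. If the strictly protected records affect only a simple part of the answer, they should not slow down the rest. Section 4 gives an example where the loss is a factor $\Omega(|\mathcal X|)$. Moreover, no general lower bound tells us which error to aim for.

**Challenge 2 (Coupling).** The best answer depends on all domains together. Selecting it may take many bits, and a joint selection charges all of these bits to the smallest budget. Summarizing each domain separately can be far harder than the query itself.

**Problem Statement.** Is there one framework that uses each domain at its own budget and competes with the best PrDP mechanism, for every such query and every budget function?

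### 1.1 Our Results

We give such a framework for losses in $[0,1]$ over a finite universe. All errors are in expectation, and $\gamma\in(0,1/2]$ is an accuracy parameter.

The *profile* $\mathbf n$ of a dataset lists its number of records in each domain, and $n$ is their total. Sample the domain of budget $\varepsilon_i$ at rate $s\varepsilon_i$, reweight the sample, and solve the query on it without privacy. The optimal value tends to drop, because the solver overfits. The *sampling gap* $\mathrm{Gap}_s(\mathbf n)$ is the largest expected drop over all data distributions with this profile.

- **A lower bound (Theorem 6).** Every PrDP mechanism has excess risk at least $\mathrm{Gap}_{1/\gamma}(\mathbf n)-8\gamma n$ on some distribution. This also holds for approximate PrDP with $\delta(r)\le\mathcal E(r)$, and for mechanisms that know the profile.

- **A general framework (Theorem 8).** One pure PrDP mechanism has, on every dataset $D$, error
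$$\mathrm{Gap}_{s}(\mathbf n)+O(\gamma n)+O\!\left(\frac{\log^2|\mathcal X|+\log L}{\gamma^{3}\,\varepsilon_{\min}(D)}\right),\qquad s=\Omega\!\left(\frac{\gamma^3}{\log^2|\mathcal X|}\right).$$
Nothing depends on the number of possible answers. The mechanism releases synthetic data, and serving $m$ queries at once only adds $\log|\mathcal X|\log m$ to the numerator.

- **Near-optimality, and separate versus joint privacy (Theorem 9).** Assume $n\ge4/\varepsilon_{\min}(D)$. If any PrDP mechanism has relative risk $\alpha$, ours has $\alpha+O(\gamma)$ with $O(\gamma^{-5}(\log^2|\mathcal X|+\log L))$ times as many records. Suppose instead that, for each $i$, some mechanism protects *only* domain $i$ and has relative risk $\alpha_i$. Then ours protects everyone and has relative risk $\sum_i\alpha_i+O(\gamma)$, at the same overhead.

- **Limits (Theorem 11).** The last statement fails for non-additive losses, and the sum $\sum_i\alpha_i$ cannot be reduced. Under pure PrDP, its overhead must be $\Omega(\log|\mathcal X|)$.

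Our mechanism reads each domain only through standard DP computations on that domain alone. Domain partitioning is therefore enough for these queries, although they are not union-preserving. The domains do not even need a common trusted curator (Corollary 10).

| | Queries | Budget used on a record | Guarantee relative to | Running time |
|---|---|---|---|---|
| Framework of [1] | any with a DP mechanism | one common budget | that DP mechanism | that of the mechanism |
| Ours | additive optimization | proportional to its own (capped at 1) | every PrDP mechanism | exponential |

*Table 1: The two frameworks.*

The factor $\mathrm{poly}(1/\gamma)$ makes our results sharpest at constant or inverse-polylogarithmic relative error. At much higher accuracy, the framework of [1] can be better.

## 2 Related Work

PrDP originates in [3, 4]. Chaudhuri and Courtade [5] study essentially the same model and give mechanisms for means, frequencies and regression. In personalized DP the budgets are public [6]. That paper already samples records at budget-dependent rates before running a uniform mechanism. We use sampling as the benchmark, not as the source of privacy.

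The optimality results that we know for heterogeneous budgets concern particular tasks, such as mean estimation [7, 8]. A recent general framework combines record-level and user-level budgets [9]. General mechanisms for real-valued queries under standard DP appear in [10, 11]. Bassily, Moran and Nandi [12] learn halfspaces when one population is private and another is public, which is the kind of hypothesis used in Theorem 9. We know of no earlier general result that derives joint privacy from such one-population guarantees.

Our proofs use several known ideas.

- The loop in Algorithm 1 is that of private multiplicative weights and MWEM [13, 14]. Ullman [15] extended it to convex minimization queries by using gradients as tests.
- Optimizing on a simulated distribution, while testing the simulator on its own decision, is the pattern of loss outcome indistinguishability [16].
- The downward bias of a sampled optimum, and its monotonicity, are classical in stochastic programming [17].
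- Shalev-Shwartz et al. [18] showed that learnability forces this bias to vanish, even without uniform convergence. Our lower bound combines that idea with the fact that privacy implies generalization [19].

The new ingredient is the family of tests in Section 6.1. They are discrete derivatives of the optimal value, arranged by budget so that no domain pays for describing a domain with a larger budget.

## 3 Preliminary

### 3.1 Notation

Let $\mathcal X$ be a finite universe, $b=\ln(e|\mathcal X|)$, and $[u]=\{1,\dots,u\}$. A *weighted dataset* is a vector $W\in\mathbb R_{\ge0}^{\mathcal X}$, and a dataset is one with integer entries. We write $|\cdot|$ for the $\ell_1$ norm and $\mathbf 1_r$ for one copy of record $r$.

An *additive optimization query* $Q$ consists of a finite set $\mathcal Y$ of any size and a loss $\ell:\mathcal Y\times\mathcal X\to[0,1]$. Put
$$\ell(y,W)=\sum_r W(r)\,\ell(y,r),\qquad F(W)=\min_y\ell(y,W),\qquad \mathrm{err}(y,W)=\ell(y,W)-F(W).$$
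We write $Q(W)$ for the minimizer chosen by an arbitrary fixed public rule. The function $F$ is concave and positively homogeneous. For weighted datasets $W,W',V$,
$$0\le F(W+V)-F(W)\le|V|,\qquad |\mathrm{err}(y,W)-\mathrm{err}(y,W')|\le|W-W'|.\tag{1}$$

### 3.2 Per-record Differential Privacy

Let $\mathcal E:\mathcal X\to[\check\varepsilon,\hat\varepsilon]$ with $\check\varepsilon>0$. A mechanism $\mathcal M$ is *$(\mathcal E,\delta)$-PrDP* if
$$\Pr[\mathcal M(D)\in S]\le e^{\mathcal E(r)}\Pr[\mathcal M(D')\in S]+\delta(r)$$
for every event $S$ and all $D,D'$ that differ by adding or deleting the record $r$. It is *$\mathcal E$-PrDP*, or pure, if $\delta=0$.

We work with a partition of $\mathcal X$ into nonempty domains $\mathcal X_1,\dots,\mathcal X_L$ with budgets $0<\varepsilon_1\le\dots\le\varepsilon_L\le1$. Put
$$\kappa=\max_j\sum_{i\ge j}\varepsilon_j/\varepsilon_i .$$
For PrDP we follow [1] and group the records by the largest power of two that is at most $\min\{1,\mathcal E(r)\}$. That power is $\varepsilon_i$. Then $\kappa\le2$ and $L\le2+\log_2(\hat\varepsilon/\check\varepsilon)$. Only Corollary 10 uses a different partition.

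Let $D_i$ be the part of $D$ in $\mathcal X_i$. The profile of $D$ is $\mathbf n=(n_i)$ with $n_i=|D_i|$, and $n=|D|$. We let $\varepsilon_{\min}(D)$ be the smallest budget in $D$, capped at 1. For the PrDP partition,
$$\sum_{i:\,n_i>0}1/\varepsilon_i\le4/\varepsilon_{\min}(D).\tag{2}$$

Our lower bounds need only a weak consequence of privacy. We say that $\mathcal M$ *respects* domain $i$ if adding or deleting a record of $\mathcal X_i$ moves its output by at most $4\varepsilon_i$ in total variation. Replacing one record of $\mathcal X_i$ by another then moves it by at most $8\varepsilon_i$.

The PrDP inequality bounds total variation by $1-e^{-\mathcal E(r)}+\delta(r)$. Hence any mechanism that satisfies it for all $r\in\mathcal X_i$, with $\delta(r)\le\mathcal E(r)$, respects domain $i$. When $\varepsilon_i=1$, every mechanism respects domain $i$.

### 3.3 Error Measures

Let $\mathbf p=(p_1,\dots,p_L)$, where $p_i$ is a distribution on $\mathcal X_i$. For weights $\mathbf w\in\mathbb R_{\ge0}^L$, write $\mathbf{wp}=\sum_iw_ip_i$. We write $D\sim(\mathbf n,\mathbf p)$ if each $D_i$ consists of $n_i$ independent draws from $p_i$. The relative error and the relative risk at profile $\mathbf n$ are
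$$\mathrm{Err}(\mathcal M,\mathbf n)=\frac1n\max_{D\text{ of profile }\mathbf n}\mathbb E\,\mathrm{err}(\mathcal M(D),D),$$
$$\mathrm{Risk}(\mathcal M,\mathbf n)=\frac1n\max_{\mathbf p}\ \mathbb E_{D\sim(\mathbf n,\mathbf p)}\,\mathrm{err}(\mathcal M(D),\mathbf{np}).$$

### 3.4 Standard Tools

**Lemma 1 (Exponential mechanism [20]).** Suppose each candidate in a finite family $\mathcal G$ has a score that changes by at most 1 when a record is added or deleted. Selecting a candidate with probability proportional to $\exp(\varepsilon\cdot\mathrm{score}/2)$ is $\varepsilon$-DP. The expected score is at least the maximum minus $2\ln|\mathcal G|/\varepsilon$.

**Lemma 2 (Multiplicative weights [21]).** Let $q_1$ be uniform on $\mathcal X_i$, and let $q_{t+1}(r)\propto q_t(r)e^{-\gamma g_t(r)}$, for any functions $g_t:\mathcal X_i\to[-1,1]$. For every distribution $p$ on $\mathcal X_i$,
$$\frac1T\sum_{t=1}^T\langle q_t-p,g_t\rangle\le\frac{b}{\gamma T}+\frac\gamma2 .$$

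## 4 Straw-man Framework

### 4.1 One Budget for All Records

In the *labeling query*, $\mathcal X_i=\{i\}\times[u_i]\times\{0,1\}$. An answer assigns a bit to every pair $(i,x)$, and a record has loss 1 if its own bit differs.

**Lemma 3.** Choose independent uniformly random functions $\sigma_i:[u_i]\to\{0,1\}$. Let $p_i$ be uniform on $\{(i,x,\sigma_i(x))\}$, and let $D\sim(\mathbf n,\mathbf p)$. If $\mathcal M$ respects domain $i$, then its output laws given $\sigma_i(x)=0$ and given $\sigma_i(x)=1$ are within total variation $8\varepsilon_in_i/u_i$. In particular, any guess of $\sigma_i(x)$ from the output is wrong with probability at least $1/2-4\varepsilon_in_i/u_i$.

*Proof.* Flipping $\sigma_i(x)$ replaces $n_i/u_i$ records in expectation. ∎

Take two domains with $u_1=1$, $u_2=u$ and $n_1=n_2$. By Lemma 3, a mechanism that is $\varepsilon_1$-DP for all records needs $n=\Omega(u/\varepsilon_1)$ to reach relative risk $1/8$. Noisy counts at each domain's own budget need only $O(1/\varepsilon_1+u/\varepsilon_2)$ records. When $\varepsilon_2\ge u\varepsilon_1$, the ratio is $\Omega(|\mathcal X|)$.

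### 4.2 Summarizing Each Domain

The labeling query happens to split across domains. For a general query, one could release a summary of each $D_i$ that preserves $\ell(y,D_i)$ for all $y$, as in [22].

This asks for too much. Let $\mathcal Y=2^{\mathcal X}$ and $\ell(y,r)=\mathbb I[r\notin y]$. The answer $y=\mathcal X$ is optimal without looking at the data, but such a summary must reproduce the whole histogram.

Asking the summary to preserve only the optimal value is too little. In the same example, every sample preserves the value, yet a solver may return just the sampled records.

We will show that the optimal value is nevertheless the right thing to measure. The work lies in converting it into a good answer.

## 5 Our First Step: The Sampling Gap

Fix positive integers $\mathbf k=(k_i)$. Let $\hat p_i$ be the empirical distribution of $k_i$ independent draws from $p_i$, independently across domains. For $I\subseteq[L]$, let $\hat{\mathbf p}^I$ be $\mathbf p$ with $p_i$ replaced by $\hat p_i$ for all $i\in I$.

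**Definition 4 (Sampling gap).**
$$\mathrm{Gap}^I(\mathbf w,\mathbf k)=\max_{\mathbf p}\Big[F(\mathbf{wp})-\mathbb E\,F(\mathbf w\hat{\mathbf p}^I)\Big].$$
For $s>0$, we write $\mathrm{Gap}^I_s(\mathbf n)$ for $\mathrm{Gap}^I(\mathbf n,\mathbf k)$ with $k_i=\max\{1,\lceil s\varepsilon_in_i\rceil\}$. We omit $I$ when $I=[L]$.

The bracket is nonnegative by Jensen's inequality.

**Lemma 5.**

(a) $\mathrm{Gap}(\mathbf w,\mathbf k)$ is non-increasing in each $k_i$.

(b) $\mathrm{Gap}(\lambda\mathbf w,\mathbf k)=\lambda\,\mathrm{Gap}(\mathbf w,\mathbf k)$ for $\lambda>0$, and $|\mathrm{Gap}(\mathbf w,\mathbf k)-\mathrm{Gap}(\mathbf w',\mathbf k)|\le|\mathbf w-\mathbf w'|$.

(c) If $I_1,\dots,I_c$ partition $[L]$, then $\mathrm{Gap}(\mathbf w,\mathbf k)\le\sum_j\mathrm{Gap}^{I_j}(\mathbf w,\mathbf k)$.

*Proof.* (a) The empirical distribution of $k+1$ draws is the average of its $k+1$ leave-one-out versions. Now use the concavity of $F$.

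(b) The first claim is homogeneity. For the second, (1) shows that raising $w_i$ by $\theta$ raises each term in the bracket by an amount in $[0,\theta]$.

(c) Sample the blocks $I_1,I_2,\dots$ in turn. Once the earlier blocks are sampled, their empirical distributions are admissible choices of $p_i$. So step $j$ lowers the expected optimum by at most $\mathrm{Gap}^{I_j}(\mathbf w,\mathbf k)$. ∎

**Theorem 6 (Lower bound).** Let $Q$ be an additive optimization query, $\mathbf n$ a nonzero profile, and $\gamma>0$.

(a) If $\mathcal M$ respects every domain in $I$, then
$$\mathrm{Gap}^I_{1/\gamma}(\mathbf n)\le n\,\mathrm{Risk}(\mathcal M,\mathbf n)+8\gamma\sum_{i\in I}n_i .$$

(b) If $\mathcal M$ respects all domains, then
$$\mathrm{Gap}_{1/\gamma}(\mathbf n)\le n\,\mathrm{Err}(\mathcal M,\mathbf n)+8\gamma n+8\sum_i\varepsilon_in_i .$$

*Proof.* Fix $\mathbf p$, and let $k_i=\max\{1,\lceil\varepsilon_in_i/\gamma\rceil\}$. Call the $k_i$ draws that form $\hat p_i$ the *anchors* of domain $i$. Given the anchors, draw $D\sim(\mathbf n,\hat{\mathbf p}^I)$. For $i\in I$, each record of $D_i$ thus copies an anchor with a uniformly random index. Let $y=\mathcal M(D)$.

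(a) The risk bound applies to every realization of $\hat{\mathbf p}^I$, so
$$\mathbb E\,\ell(y,\mathbf n\hat{\mathbf p}^I)\le\mathbb E\,F(\mathbf n\hat{\mathbf p}^I)+n\,\mathrm{Risk}(\mathcal M,\mathbf n).\tag{3}$$

Fix $i\in I$. Let $x$ be its first anchor, and let $x'\sim p_i$ be a fresh draw. Form $D'$ by substituting $x'$ in every record that copied the first anchor. The pairs $(D,x')$ and $(D',x)$ have the same law. Therefore
$$\mathbb E\,\ell(y,p_i)-\mathbb E\,\ell(y,\hat p_i)=\mathbb E\big[\ell(\mathcal M(D'),x)-\ell(\mathcal M(D),x)\big].$$
The datasets $D$ and $D'$ differ by at most $n_i/k_i$ replacements in expectation. So the right side is at most $8\varepsilon_in_i/k_i\le8\gamma$. It follows that
$$F(\mathbf{np})\le\mathbb E\,\ell(y,\mathbf{np})\le\mathbb E\,\ell(y,\mathbf n\hat{\mathbf p}^I)+8\gamma\sum_{i\in I}n_i .$$
Combine this with (3) and maximize over $\mathbf p$.

(b) Take $I=[L]$. Concavity gives $\mathbb E\,F(D)\le\mathbb E\,F(\mathbf n\hat{\mathbf p})$, so
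$$\mathbb E\,\ell(y,D)\le\mathbb E\,F(\mathbf n\hat{\mathbf p})+n\,\mathrm{Err}(\mathcal M,\mathbf n).$$
For each $i$ with $n_i>0$, repeat the exchange with the anchor copied by the first record of $D_i$. That anchor has at most $1+n_i/k_i$ copies in expectation. Hence
$$\mathbb E\,\ell(y,n_ip_i)-\mathbb E\,\ell(y,D_i)\le n_i(8\varepsilon_i+8\gamma).$$
Sum over $i$ and conclude as in (a). ∎

Part (a) allows budgets of any size. Part (b) is informative when the average budget is small, because a mechanism with large budgets can fit a fixed dataset by memorizing it.

## 6 A General Framework for Optimization Queries

The framework maintains a public guess $q_i$ for the distribution $p_i$ of each domain, and solves the query on the guess. Fix weights $\mathbf w$ and sample sizes $\mathbf k$, and put
$$G(\mathbf q)=\mathbb E\,F(\mathbf w\hat{\mathbf q}).$$
Let $y=Q(\mathbf{wq})$. Since $G(\mathbf p)\le F(\mathbf{wp})$ and $\ell(y,\mathbf{wq})=F(\mathbf{wq})$,
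$$\mathrm{err}(y,\mathbf{wp})\le\underbrace{\ell(y,\mathbf{wp})-\ell(y,\mathbf{wq})}_{\text{I}}+\underbrace{F(\mathbf{wq})-G(\mathbf q)}_{\text{II}}+\underbrace{G(\mathbf q)-G(\mathbf p)}_{\text{III}}.\tag{4}$$

Term I is a sum of linear tests, one per domain. Term II is at most the sampling gap. Term III is nonlinear and couples the domains. We now bound it by linear tests that each domain can afford.

### 6.1 Privacy-Ordered Marginal Tests

Let $A=\{i:w_i>0\}$. From here until the end of Section 6, domain indices range over $A$ unless stated otherwise.

A *context* $z$ for domain $i$ lists $k_j$ records of $\mathcal X_j$ for each $j<i$, and $k_i-1$ records of $\mathcal X_i$. Let $W_z$ be the weighted dataset in which each listed record of $\mathcal X_j$ has weight $w_j/k_j$. Complete it with random samples from the public guesses of the later domains:
$$Z=W_z+\sum_{j>i}w_j\hat q_j .$$
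The *marginal test* of $z$ is the function on $\mathcal X_i$ given by
$$\phi_z(r)=\frac{k_i}{w_i}\,\mathbb E\Big[F\Big(Z+\frac{w_i}{k_i}\mathbf 1_r\Big)-F(Z)\Big].$$

By (1), $\phi_z$ takes values in $[0,1]$. It is determined by $z$, $\mathbf w$, $\mathbf k$, $\mathbf q$ and the query. The number of contexts is at most $\exp\big(b\sum_{j\le i}k_j\big)$. The domains with larger budgets are averaged out, so they do not enter this count.

**Lemma 7.** For all $\mathbf p$ and $\mathbf q$,
$$G(\mathbf q)-G(\mathbf p)\le\sum_i w_i\max_z\,\langle q_i-p_i,\phi_z\rangle ,$$
where the $i$-th maximum is over the contexts for domain $i$.

*Proof.* List the $\sum_ik_i$ sample positions by increasing domain index. Start with every position drawn from $\mathbf q$, and switch the positions to $\mathbf p$ one at a time in this order. The expected optimum moves from $G(\mathbf q)$ to $G(\mathbf p)$.

Consider the switch of one position of domain $i$. The other positions in domains $j\le i$ form a random context $z$, independent of this position. All domains $j>i$ are still drawn from $\mathbf q$. Given $z$, and given that this position holds $r$, the expected optimum is $\mathbb E\,F(Z)+\frac{w_i}{k_i}\phi_z(r)$.

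The switch therefore lowers the expected optimum by
$$\frac{w_i}{k_i}\,\mathbb E_z\langle q_i-p_i,\phi_z\rangle\le\frac{w_i}{k_i}\max_z\,\langle q_i-p_i,\phi_z\rangle .$$
Sum over the $k_i$ positions of each domain. ∎

### 6.2 The Mechanism

Let $\mathcal W$ be a workload of $m\ge1$ additive optimization queries. For $\gamma\in(0,1/2]$, set
$$T=\Big\lceil\frac{2b}{\gamma^2}\Big\rceil,\qquad s=\frac{\gamma}{\kappa Tb},\qquad \Lambda=\max\Big\{\frac1s,\ \frac4\gamma\ln\frac L\gamma,\ \frac{4T}\gamma\ln m\Big\}.$$
Then $s\ge\gamma^3/(3\kappa b^2)$ and $\Lambda=O\big(\gamma^{-3}(\kappa b^2+b\ln m+\ln L)\big)$.

---

**Algorithm 1: PrDP Optimization**

*Input:* dataset $D$, workload $\mathcal W$, budgets $\varepsilon_1,\dots,\varepsilon_L$, parameter $\gamma$.

*Part 1: find the heavy domains.*

1. For each $i\in[L]$, set $w_i\gets n_i+\mathrm{Lap}(2/\varepsilon_i)$. If $w_i<\Lambda/\varepsilon_i$, set $w_i\gets0$.
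2. For each $i\in A$, set $k_i\gets\lceil2s\varepsilon_iw_i\rceil$, and let $q_{1,i}$ be uniform on $\mathcal X_i$.

*Part 2: improve the guesses.* For $t=1,\dots,T$, and for each $i\in A$:

3. Let $\mathcal G_{t,i}$ consist of the functions $g=\phi_z-\ell(Q(\mathbf{wq}_t),\cdot)$ on $\mathcal X_i$. There is one for each query $Q\in\mathcal W$ and each context $z$. Here $\ell$ is the loss of $Q$, and $\phi_z$ is computed from $Q$ and $\mathbf q_t$.
4. Select $g_{t,i}\in\mathcal G_{t,i}$ by the exponential mechanism with budget $\varepsilon_i/(2T)$ and score $w_i\langle q_{t,i},g\rangle-\langle D_i,g\rangle$.
5. Set $q_{t+1,i}(r)\propto q_{t,i}(r)\,e^{-\gamma g_{t,i}(r)}$.

*Output:* $\widetilde D=\mathbf{wq}_t$ for a uniformly random $t\in[T]$. Query $Q$ is answered by $Q(\widetilde D)$.

---

Part 1 is a variant of the noisy counting step of [1].

For privacy, note that a record of $\mathcal X_i$ affects one Laplace count and $T$ selections. The count costs $\varepsilon_i/2$. Each $g$ takes values in $[-1,1]$, so each selection costs $\varepsilon_i/(2T)$. Given the earlier releases, no other step depends on the record. By composition, the whole transcript is $\varepsilon_i$-DP for this record.

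For utility, let $\mathrm{light}(D)$ be the number of records of $D$ in domains $i\in[L]$ with $n_i<2\Lambda/\varepsilon_i$. For the PrDP partition, (2) gives $\mathrm{light}(D)\le8\Lambda/\varepsilon_{\min}(D)$.

**Theorem 8.** Algorithm 1 is $\varepsilon_i$-DP for the records of each $\mathcal X_i$. In particular, it is $\mathcal E$-PrDP for the PrDP partition. For every dataset $D$, with profile $\mathbf n$,
$$\mathbb E\,\max_{Q\in\mathcal W}\Big[\mathrm{err}\big(Q(\widetilde D),D\big)-\mathrm{Gap}_s(\mathbf n)\Big]\le24\gamma n+2\,\mathrm{light}(D),$$
where $\mathrm{err}$ and $\mathrm{Gap}_s$ refer to the query $Q$.

*Proof.* Privacy was shown above.

*Step 1: the counts.* With probability at least $1-\gamma$, the noise in every count $i\in[L]$ has magnitude at most
$$\frac2{\varepsilon_i}\ln\frac L\gamma\le\frac{\gamma\Lambda}{2\varepsilon_i}.$$
The bracket in the theorem is always at most $n$, so the failure event contributes at most $\gamma n$. Fix an outcome of Part 1 outside that event.

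For $i\in A$ we have $|w_i-n_i|\le\gamma w_i/2$ and $s\varepsilon_iw_i\ge1$. Hence $n_i>0$ and
$$|w_i-n_i|\le\gamma n_i,\qquad w_i\le\tfrac43n_i,\qquad s\varepsilon_in_i\le k_i\le4s\varepsilon_in_i.\tag{5}$$
Every domain outside $A$ has $n_i<2\Lambda/\varepsilon_i$. Put $p_i=D_i/n_i$ for $i\in A$. Then
$$|D-\mathbf{wp}|=|\mathbf n-\mathbf w|\le\Delta:=\gamma n+\mathrm{light}(D).$$

The sample size of a domain with weight zero is irrelevant. So Lemma 5(a), Lemma 5(b) and (5) give, for every query,
$$\mathrm{Gap}(\mathbf w,\mathbf k)\le\mathrm{Gap}_s(\mathbf n)+\Delta.\tag{6}$$

*Step 2: one round.* Define
$$R_t=\sum_iw_i\max_{g\in\mathcal G_{t,i}}\langle q_{t,i}-p_i,g\rangle .$$
Fix $Q\in\mathcal W$, and apply (4) with $\mathbf q=\mathbf q_t$ and $y=Q(\mathbf{wq}_t)$. Term I equals $\sum_iw_i\langle q_{t,i}-p_i,-\ell(y,\cdot)\rangle$. By Lemma 7, terms I and III together are at most $R_t$. Using (1) and (6), we get for all $Q$ simultaneously
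$$\mathrm{err}\big(Q(\mathbf{wq}_t),D\big)-\mathrm{Gap}_s(\mathbf n)\le R_t+2\Delta.\tag{7}$$

*Step 3: the selections.* The score of $g$ equals
$$w_i\langle q_{t,i}-p_i,g\rangle+(w_i-n_i)\langle p_i,g\rangle .$$
The last term has magnitude at most $\gamma n_i$. Apply Lemma 1 conditionally on the earlier rounds, and then take expectations:
$$\mathbb E\,R_t\le\sum_iw_i\,\mathbb E\langle q_{t,i}-p_i,g_{t,i}\rangle+2\gamma n+\sum_i\frac{4T}{\varepsilon_i}\Big(\ln m+b\sum_{j\le i}k_j\Big).\tag{8}$$

Since $1/\varepsilon_i\le w_i/\Lambda$, the terms with $\ln m$ sum to at most $\gamma\sum_iw_i\le\frac43\gamma n$.

The remaining terms are where the order of the domains matters. By (5),
$$\sum_i\frac{4Tb}{\varepsilon_i}\sum_{j\le i}k_j\le16\,Tbs\sum_jn_j\sum_{i\ge j}\frac{\varepsilon_j}{\varepsilon_i}\le16\,Tbs\kappa n=16\gamma n .$$

*Step 4: averaging.* By Lemma 2 and the choice of $T$, every run satisfies $\frac1T\sum_t\langle q_{t,i}-p_i,g_{t,i}\rangle\le\gamma$ for each $i$. Averaging (8) over $t$ gives
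$$\frac1T\sum_t\mathbb E\,R_t\le\Big(\frac43+2+\frac43+16\Big)\gamma n\le21\gamma n .$$
Substitute this into (7), and add the $\gamma n$ from the failure event. ∎

*Example.* Suppose the answers induce at most $N_i$ distinct loss functions on $\mathcal X_i$. The maximal form of Hoeffding's inequality gives
$$\mathrm{Gap}_s(\mathbf n)\le\sum_{i\in[L]}\sqrt{\frac{n_i\ln N_i}{2s\varepsilon_i}} .$$
Each domain pays only for its own complexity, at its own budget, however the constraints on $y$ couple the domains. The gap can also be far below this bound. For the query of Section 4.2 it is zero.

## 7 Optimality, and Separate versus Joint Privacy

### 7.1 The Main Theorem

Let $\mathcal A_Q$ run Algorithm 1 with the budgets $\gamma\varepsilon_i$ and return $Q(\widetilde D)$. The smaller budgets make the answer generalize. This mechanism does not depend on the profile or on the competitors below.

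**Theorem 9.** Let $Q\in\mathcal W$, and let $\mathbf n$ be a nonzero profile with $n\ge\sum_{i:n_i>0}1/\varepsilon_i$. Let $\lambda\ge\Lambda/\gamma^2$ be an integer, and put
$$\alpha=\max\big\{\mathrm{Err}(\mathcal A_Q,\lambda\mathbf n),\ \mathrm{Risk}(\mathcal A_Q,\lambda\mathbf n)\big\}.$$

(a) *(Near-optimality.)* For every $\mathcal M$ that respects all domains,
$$\alpha\le\mathrm{Risk}(\mathcal M,\mathbf n)+38\gamma\qquad\text{and}\qquad\alpha\le\mathrm{Err}(\mathcal M,\mathbf n)+38\gamma+\frac8n\sum_i\varepsilon_in_i .$$

(b) *(Separate privacy implies joint privacy.)* Let $I_1,\dots,I_c$ partition $[L]$. Suppose $\mathcal M_j$ respects the domains in $I_j$, with no restriction on how it uses the other records. Then
$$\alpha\le\sum_{j=1}^c\mathrm{Risk}(\mathcal M_j,\mathbf n)+38\gamma .$$

For one query and the PrDP partition, one can take $\lambda=O(\gamma^{-5}(\log^2|\mathcal X|+\log L))$. By (2), the condition on $n$ holds whenever $n\ge4/\varepsilon_{\min}(D)$.

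*Proof.* Apply Theorem 8 with the budgets $\gamma\varepsilon_i$ to a dataset $D$ of profile $\lambda\mathbf n$. The values of $\kappa$, $s$ and $\Lambda$ do not change.

Since $s\lambda\gamma^2\ge1$, the sample sizes in that theorem are at least $s\gamma\varepsilon_i\lambda n_i\ge\varepsilon_in_i/\gamma$. By Lemma 5(a) and (b), its gap term is at most $\lambda\,\mathrm{Gap}_{1/\gamma}(\mathbf n)$, computed with the original budgets. Also,
$$\mathrm{light}(D)\le\sum_{i:n_i>0}\frac{2\Lambda}{\gamma\varepsilon_i}\le\frac{2\Lambda n}\gamma\le2\gamma\lambda n .$$
Therefore
$$\mathrm{Err}(\mathcal A_Q,\lambda\mathbf n)\le\mathrm{Gap}_{1/\gamma}(\mathbf n)/n+28\gamma .$$

Now let $D\sim(\lambda\mathbf n,\mathbf p)$ and $y=\mathcal A_Q(D)$. Replacing one record moves the law of $y$ by at most $2\gamma$ in total variation. Exchanging a record with a fresh draw, as in Theorem 6, gives
$$\mathbb E\,\ell(y,\lambda\mathbf{np})\le\mathbb E\,\ell(y,D)+2\gamma\lambda n .$$
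Concavity gives $\mathbb E\,F(D)\le F(\lambda\mathbf{np})$. So the relative risk exceeds the relative error by at most $2\gamma$, and
$$\alpha\le\mathrm{Gap}_{1/\gamma}(\mathbf n)/n+30\gamma .$$

Part (a) now follows from Theorem 6. For part (b), Lemma 5(c) and Theorem 6(a) give
$$\mathrm{Gap}_{1/\gamma}(\mathbf n)\le\sum_j\mathrm{Gap}^{I_j}_{1/\gamma}(\mathbf n)\le n\sum_j\mathrm{Risk}(\mathcal M_j,\mathbf n)+8\gamma n .\qquad∎$$

The converse of (b) is immediate, since a mechanism that protects all domains protects each one. Up to the overhead $\lambda$ and the summing of errors, a PrDP question about an additive query is thus equivalent to $L$ standard DP questions. Each of them has a single private domain and treats the rest as public.

### 7.2 No Common Curator Is Needed

Algorithm 1 never needs the raw records of two domains in one place. The holder of $D_i$ publishes $w_i$ and the selections $g_{t,i}$, and everything else is computed publicly. This has a consequence even for standard DP.

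**Corollary 10.** Let $K$ curators hold $n_1,\dots,n_K$ records from a finite universe $\mathcal U$, where $\varepsilon\le1$ and $n\ge K/\varepsilon$. Suppose a trusted central $(\varepsilon,\delta)$-DP mechanism, with $\delta\le\varepsilon$, has relative risk $\alpha$ for an additive optimization query. Then some broadcast protocol has relative risk at most $\alpha+38\gamma$, using $O(\gamma^{-5}K\log^2(eK|\mathcal U|))$ times as many records per curator. Its entire transcript is $\varepsilon$-DP.

*Proof.* Take $\mathcal X_i=\{i\}\times\mathcal U$ and $\varepsilon_i=\varepsilon$, so that $\kappa=L=K$. Apply Theorem 9(a). ∎

The curators' distributions may differ arbitrarily, and no cryptography is used. For general functions, two-party DP can be much less accurate than central DP [23].

### 7.3 What Cannot Be Improved

In the examples below, $\varepsilon$ is a small power of two and $\mathcal E=\varepsilon_i=2^{i-1}\varepsilon$ on $\mathcal X_i$. Each domain has $n_i=h\ge1/\varepsilon$ records, so the size condition of Theorem 9 holds. The mechanism $\mathcal M_i$ is $\varepsilon_i$-DP for the records of domain $i$.

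**Theorem 11.**

(a) *(Additivity is needed.)* There is a loss on two domains, convex and 1-Lipschitz in the dataset, with the following property. The mechanisms $\mathcal M_1,\mathcal M_2$ have arbitrarily small relative risk at $\mathbf n$. Yet every mechanism that respects both domains has relative risk at least $1/8$ at $\lambda\mathbf n$, for all $\lambda\le|\mathcal X|/192$.

(b) *(The errors must add.)* For every fixed $L$ there are additive queries, with $|\mathcal X|\to\infty$, for which each $\mathcal M_i$ has relative risk at most $1/(2L)+o(1)$ at $\mathbf n$. Yet every mechanism that respects all domains has relative risk at least $1/2-o(1)$ at $\lambda\mathbf n$, whenever $\lambda=o(|\mathcal X|)$.

(c) *(A logarithm is needed.)* There is an additive query on two domains for which $\mathcal M_1,\mathcal M_2$ have relative risk at most $1/100$ at $\mathbf n$. Yet a pure $\mathcal E$-PrDP mechanism with relative risk below $1/4$ at $\lambda\mathbf n$ requires $\lambda=\Omega(\log|\mathcal X|)$.

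*Proof.* (a) Use the universe of Section 4.1 with $u_1=u_2=u$, so that $|\mathcal X|=4u$. Let $h=1/\varepsilon$. An answer is a pair $(i,S)$, where $S$ is a weighted dataset on $\mathcal X_i$. Its loss on $W$ is $|S-W_i|$, so the optimal loss is zero.

The mechanism $\mathcal M_1$ outputs $(2,D_2)$, and $\mathcal M_2$ outputs $(1,D_1)$. Each ignores the domain that it protects. Its expected loss on $\mathbf{np}$ is at most $\sqrt{2uh}$, which is $o(h)$ as $\varepsilon\to0$.

For a joint mechanism, take the random $\mathbf p$ of Lemma 3 at profile $\lambda\mathbf n$. From an output $(i,S)$, guess $\sigma_i(x)$ to be the bit with more weight in $S$. Each wrong guess contributes at least $\lambda h/u$ to the loss. By Lemma 3, for all $i$ and $x$,
$$\Pr[\text{the index is }i\text{ and the guess at }x\text{ is wrong}]\ge\tfrac12\Pr[\text{the index is }i]-4\varepsilon_i\lambda h/u .$$
Summing over $i$ and $x$ shows that the expected loss is at least $\lambda h(1/2-12\lambda/u)$. This is at least $\lambda h/4$ when $\lambda\le u/48$.

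(b) Use the labeling query with all $u_i=u$ and $h=1/\varepsilon$. The mechanism $\mathcal M_i$ labels domain $i$ at random and takes empirical majorities elsewhere. Its expected excess loss is at most $h/2+L\sqrt{2uh}$, out of $Lh$ records.

By Lemma 3, a joint mechanism has relative risk at least $1/2-2^{L+1}\lambda/u$ at $\lambda\mathbf n$. Let $u\to\infty$ with $u/h\to0$.

(c) Let $\mathcal X_i=\{i\}\times[u]$ and $\mathcal Y=[u]\cup\{*_1,*_2\}$. Set
$$\ell(v,(i,x))=\mathbb I[v\ne x],\qquad\ell(*_j,(i,x))=\mathbb I[i\ne j].$$

The mechanism $\mathcal M_1$ forms a list consisting of $*_1$ and all values that occur at least $h/100$ times in $D_2$. It runs the exponential mechanism on this list, with budget $\varepsilon$ and score $-\ell(\cdot,D)$. The list does not depend on $D_1$, and at profile $\mathbf n$ it has at most 101 entries.

An unlisted answer has loss at least $\ell(*_1,D)-h/100$. Passing from $D$ to $\mathbf{np}$ costs at most $2\sqrt h$, because $\mathbb E\|D_i-hp_i\|_2\le\sqrt h$. The expected excess loss is thus at most
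$$h/100+2\ln(101)/\varepsilon+2\sqrt h .$$
For $h=C/\varepsilon$ with $C$ a large integer constant, the relative risk is at most $1/100$. The mechanism $\mathcal M_2$ is symmetric.

Now let $\mathcal M$ be $\mathcal E$-PrDP. Choose $v\in[u]$ with $\Pr[\mathcal M(\emptyset)=v]\le1/u$, and let each $p_i$ be the point mass at $(i,v)$. By group privacy, $\mathcal M$ outputs $v$ at profile $\lambda\mathbf n$ with probability at most $e^{3C\lambda}/u$. Every other answer has relative error at least $1/2$. Relative risk below $1/4$ therefore forces $\lambda>\ln(u/2)/(3C)$. ∎

## 8 Conclusion & Future Work

For additive optimization queries with bounded losses on a finite universe, a record with budget $\varepsilon\le1$ is worth about as much as a record seen with probability $\varepsilon$. The equivalence holds up to an additive $O(\gamma)$ in relative risk, and a factor in the data size that is polynomial in $\log|\mathcal X|$, $\log L$ and $1/\gamma$. It gives a near-optimal general framework for PrDP, and it reduces joint protection of the domains to their separate protection.

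Three questions remain open. First, the overhead of joint privacy lies between $\log|\mathcal X|$ and $\log^2|\mathcal X|$, and we do not know the right power. Second, the sampling gap does not describe very high accuracy. For the majority of $n$ bits it is of order $\sqrt{n/\varepsilon}$ at constant $s$, while the Laplace mechanism has error $O(1/\varepsilon)$. A theory without the additive $\gamma n$ would need a different benchmark. Third, Algorithm 1 searches over exponentially many contexts, and it would be useful to identify the queries for which this search can be done efficiently.
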